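# Nearly Minimax Subsampling for Softmax Models by Keeping Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract** Yao and Wang (2019) derived subsampling probabilities for softmax regression that are asymptotically optimal for one estimator, given a good pilot. This paper asks what subsampling can achieve at finite sample sizes and without a pilot. We study a rule that draws labels from the current fit and keeps an observation only when a draw is wrong. Consider $N$ i.i.d. observations from an arbitrary distribution, and any softmax model with pseudo-dimension $D$ and smallest log loss $L^*$. A one-pass algorithm keeps on average at most $2NL^*+\tilde O(D)$ observations and has expected excess loss $\tilde O(D/N)$. Its fits are unweighted and involve at most three categories per observation. Its output is a probability forecast that may lie outside the model. For softmax regression, we prove a lower bound for all sequential procedures that forget the discarded observations; it matches up to logarithms once the subsample size and the total loss exceed the dimension by logarithmic factors. For a sparse model, we show that no one-pass algorithm reaches the same accuracy with substantially less memory.

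**Keywords** Massive data · Subsampling · Minimax rate · Model misspecification · Softmax regression

## 1 Introduction

When a data set is too large to be fitted repeatedly, one can screen it once and fit the model to the observations that appear most informative. The basic question is how many observations must be kept for a given accuracy, and which ones.

Wang et al (2018) approached this question for logistic regression by minimizing the asymptotic variance of an inverse probability weighted estimator. Yao and Wang (2019) did so for softmax regression. For binary responses, Fithian and Hastie (2014) and Wang (2019) showed that the weights can be dropped if the pilot estimate is added back afterwards, and Yao and Wang asked whether this extends to several categories. Han et al (2020) and Wang and Kim (2022) removed the weights by using a conditional likelihood with an offset for every category. These results are asymptotic, with a fixed number of parameters, and their efficiency claims need a consistent pilot. Coresets offer finite-sample guarantees, but their size depends on a conditioning parameter of the data and can be nearly $N$ (Munteanu et al, 2018).

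A second line of work subsamples the categories. It includes the sampling of alternatives of McFadden (1978) and noise-contrastive estimation (Gutmann and Hyvärinen, 2012; Ma and Collins, 2018), whose efficiency theory is asymptotic and assumes a correct model. Drawing the alternatives from the current fit appears in Welling et al (2002) and Goodfellow (2014). Learning from mistakes alone is classical for noiseless labels (Littlestone, 1988; Freund, 1995).

This paper treats observations and categories together. Our main result, Theorem 3, needs no pilot, no moment condition, no bound on the parameters and no correct specification, and the model may be nonlinear. It gives the accuracy $\tilde O(D/N)$, where $\tilde O$ hides powers of the logarithms of $N$ and of the number of categories. Rates of this kind are known for logistic models when the full data are used (Foster et al, 2018; Qian et al, 2024). Here the rate is obtained from a fraction of about $2L^*$ of the observations, with three categories for each.

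Together with a lower bound, this determines the minimax rate of sequential subsampling. For softmax regression with $Kd$ coefficients and $L^*\le\eta$, the best excess loss obtainable by keeping $n$ of $N$ observations is
$$Kd\Big(\frac{\eta}{n}+\frac1N\Big),$$
up to logarithms and in the range given in Corollary 1.

Section 2 presents the model and the upper bounds, and Section 3 the lower bounds. Section 4 is a summary, and all proofs are in the appendix.

## 2 Model setup and mistake subsampling

Let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, be i.i.d. from a distribution $P$ on $\mathcal X\times\{0,\dots,K\}$, with $N\ge2$ and $K\ge1$. A softmax model is a class $\mathcal G$ of score functions $g:\mathcal X\to\mathbb R^{K+1}$, with probabilities
$$p^g_k(\mathbf x)=\frac{e^{g_k(\mathbf x)}}{\sum_{l=0}^Ke^{g_l(\mathbf x)}}.\tag{1}$$
Softmax regression is the case $g_k(\mathbf x)=\mathbf x^{\mathrm T}\boldsymbol\beta_k$, with $\mathbf x\in\mathbb R^d$ and $\boldsymbol\beta_0=\mathbf 0$.

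A forecast $q$ assigns a probability vector to each $\mathbf x$. Its loss is $L(q)=\mathbb E\{-\log q_y(\mathbf x)\}$, and $L^*=\inf_{g\in\mathcal G}L(p^g)$. The model is correctly specified if the conditional distribution $p$ of $y$ given $\mathbf x$ is one of the $p^g$. In that case we also use the Bayes error $\epsilon^*=\mathbb E\{1-\max_kp_k(\mathbf x)\}$ and the Hellinger loss
$$\mathcal H(q)=\mathbb E\sum_k\big\{\sqrt{p_k(\mathbf x)}-\sqrt{q_k(\mathbf x)}\big\}^2\le L(q)-L^*.$$
The letters $c$ and $C$ denote positive absolute constants. Suprema and selections are assumed to be measurable.

Given a forecast $q$, draw $\hat y$ from $q(\mathbf x)$ independently of $y$, and keep $(\mathbf x,y,\hat y)$ only if $\hat y\ne y$. We call this mistake subsampling. For $j\ne k$,
$$\mathbb P\big(y=j\mid\mathbf x,\{y,\hat y\}=\{j,k\}\big)=\frac{p_jq_k}{p_jq_k+p_kq_j},\tag{2}$$
and the denominator of (1) cancels from this expression.

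First consider softmax regression, with $q$ given by a pilot $\tilde{\boldsymbol\beta}$. Then (2) is a binary logistic model in $\boldsymbol\beta-\tilde{\boldsymbol\beta}$, which suggests the estimator
$$\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}+\arg\min_{\boldsymbol\gamma:\,\boldsymbol\gamma_0=\mathbf 0}\sum_{i:\,\hat y_i\ne y_i}\log\big\{1+e^{-\mathbf x_i^{\mathrm T}(\boldsymbol\gamma_{y_i}-\boldsymbol\gamma_{\hat y_i})}\big\}.\tag{3}$$

**Theorem 1** *Let $P$ be fixed, with $\mathbb E(\mathbf x\mathbf x^{\mathrm T})$ finite and positive definite. Let $\tilde{\boldsymbol\beta}$ be independent of the data and converge in probability to a constant $\boldsymbol\beta^\circ$ as $N\to\infty$.*

*(i) If the model holds with parameter $\boldsymbol\beta$, then $\hat{\boldsymbol\beta}\to\boldsymbol\beta$ in probability.*

*(ii) If also $\boldsymbol\beta^\circ=\boldsymbol\beta$, then $\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta)\to\mathbb N(\mathbf 0,2\boldsymbol\Omega^{-1})$ in distribution, where $\boldsymbol\Omega$ is the Fisher information of one observation.*

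*(iii) Whether or not the model holds, if $\boldsymbol\beta^\circ$ minimizes the loss, then $\hat{\boldsymbol\beta}\to\boldsymbol\beta^\circ$ in probability.*

*Remark 1* For $K=1$, (3) is the local case-control estimator of Fithian and Hastie (2014). Thus its additive correction, its variance factor of two and its consistency under misspecification all extend to several categories, which answers the question of Yao and Wang. The theorem is elementary. The objective in (3) is McFadden's conditional likelihood with one alternative, and the factor of two is familiar in noise-contrastive estimation.

Now we remove the pilot. For a finite model this can be done with small explicit constants. Define
$$R_g(j,k;q)=\frac{2p^g_jq_k}{p^g_jq_k+p^g_kq_j},$$
where the dependence on $\mathbf x$ is suppressed.

---

**Algorithm 1** Mistake subsampling for a finite model

Start with uniform weights $w$ on $\mathcal G$. For $i=1,\dots,N$:

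(1) For each $\mathbf x$, let $q^{(i)}(\mathbf x)$ be a positive probability vector $q$ that solves
$$\sum_gw(g)\sum_kq_kR_g(j,k;q)=1,\qquad j=0,\dots,K.\tag{4}$$

(2) Draw $\hat y_i$ from $q^{(i)}(\mathbf x_i)$. If $\hat y_i=y_i$, discard the observation. Otherwise keep it, multiply each $w(g)$ by $R_g(y_i,\hat y_i;q^{(i)})$ evaluated at $\mathbf x_i$, and renormalize.

Return $\hat q=N^{-1}\sum_iq^{(i)}$.

---

**Theorem 2** *Equation (4) always has a solution. If $\mathcal G$ is finite and correctly specified, then*
$$\mathbb E\,\mathcal H(\hat q)\le\frac{12\log|\mathcal G|}{N},\qquad \mathbb E(\text{number kept})\le3N\epsilon^*+24\log|\mathcal G|.$$

Neither bound depends on $K$. The first has the same order as the bound for averaged Bayes forecasts on the full data (Yang and Barron, 1999), whose argument we adapt. Equation (4) is a smoothed analogue of the von Neumann winner of Dudík et al (2015).

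Algorithm 1 needs a correct model and a sum over all its members. Our main algorithm needs neither. Its only assumption is the following.

**Assumption 1** *The sets $\{(\mathbf x,j,k,r):g_j(\mathbf x)-g_k(\mathbf x)>r\}$, $g\in\mathcal G$, have VC dimension at most $D$, where $D\ge1$.*

In other words, the score differences have pseudo-dimension at most $D$. For softmax regression they form a linear space, so one may take $D=Kd$. Nothing is assumed about $P$.

Let
$$\Lambda=\log\{(K+1)N\},\qquad \tau=e^{-\Lambda},\qquad \alpha=\frac1{4\Lambda},\qquad a=\frac1{140},\qquad\kappa=a\alpha.$$
Write $\chi(t)=\max\{-1,\min(t,1)\}$ and $\bar t=\max(t,-1/2)$, and define
$$\psi(t,t')=\log\frac{e^{\bar t}+e^{\bar t'}}2.$$
This function is convex, and $\psi(0,0)=0$.

Set $N_0=\lceil4/\kappa\rceil$ and $N_b=\lfloor(1+\kappa/2)N_{b-1}\rfloor$. Divide the data into consecutive blocks of sizes $N_1,\dots,N_T$, with $T$ as large as possible, and ignore the remainder.

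---

**Algorithm 2** Multi-stage mistake subsampling

Let $q^{(0)}$ be uniform. For $b=1,\dots,T$, write $q=q^{(b-1)}$ and $u^g_k=\alpha(g_k-\log q_k)$.

(1) For each observation in block $b$, draw $\hat y_i$ and $\hat y_i'$ independently from $q(\mathbf x_i)$. Discard the observation if $\hat y_i=\hat y_i'=y_i$, and keep it otherwise.

(2) Find $\hat g\in\mathcal G$ that minimizes, to within an additive error of one,
$$\sum_{i\text{ kept in block }b}\psi\big\{(u^g_{\hat y_i}-u^g_{y_i})(\mathbf x_i),\ (u^g_{\hat y'_i}-u^g_{y_i})(\mathbf x_i)\big\}.\tag{5}$$

(3) At each $\mathbf x$, put $v_j=\sum_kq_k\chi(u^{\hat g}_j-u^{\hat g}_k)$ and $V=\sum_jq_jv_j^2$, and set
$$q'_j=q_j\{1+av_j+4a^2(v_j^2-V)\},\qquad q^{(b)}_j=(1-N^{-1})q'_j+\tau.\tag{6}$$

Return $\hat q=q^{(T)}$.

---

Since $\chi$ is odd, $\sum_jq_jv_j=0$. Also $|v_j|\le1$. Hence (6) defines probability vectors, and every $q^{(b)}_j$ is at least $\tau$.

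**Theorem 3** *Under Assumption 1, for every distribution $P$, Algorithm 2 satisfies*
$$\mathbb E\,L(\hat q)\le L^*+\frac{CD\Lambda^3}{N},\qquad\mathbb E(\text{number kept})\le2NL^*+CD\Lambda^4,$$
*and it uses $T\le C\Lambda^2$ stages.*

*Remark 2* The coefficient of $L^*$ in the first bound is exactly one. Two features of the algorithm make this possible under misspecification. The curvature of (5) near zero comes from the two drawn labels and does not involve the observed label. The quadratic term in (6) produces a gain that absorbs the sampling error. The use of such a gain follows the offset method of Audibert (2007) and Liang et al (2015).

*Remark 3* For softmax regression, (5) is convex in $\boldsymbol\beta$, and each term involves at most $3d$ coefficients. All $K+1$ categories are used only to evaluate a forecast, once for each screened observation. After sorting the scores, this takes $O\{TK(d+\log K)\}$ operations. For nonlinear models, (5) may be a nonconvex problem. The output need not have the form (1), and this is unavoidable: under misspecification, no estimate of $\boldsymbol\beta$ has such a norm-free guarantee, even with the full data (Hazan et al, 2014).

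*Remark 4* Theorem 3 also applies conditionally on a fixed data set. Take $P$ to be its empirical distribution, so that $L^*$ is the infimum of the average negative log-likelihood. Suppose that $L^*\le\eta\le1$ and $0<\varepsilon\le1$, and put $\Lambda'=\log\{3KD/(\varepsilon\eta)\}$. Screening $\lceil CD\Lambda'^3/(\varepsilon\eta)\rceil$ uniform draws gives an expected average loss of at most $L^*+\varepsilon\eta$ on the full data. On average $O(D\Lambda'^4/\varepsilon)$ observations are kept, whatever the size and conditioning of the data set.

## 3 Lower bounds

A *sequential subsampling procedure* keeps observation $i$ with probability $\pi_i(\mathbf x_i,y_i)$. The function $\pi_i$ may depend on the observations kept so far, their indices and independent randomness. The final forecast is any function of the same information at the end.

This class contains Algorithms 1 and 2. It also contains Poisson subsampling with probabilities estimated from earlier subsamples, combined with any estimator. It excludes procedures that accumulate sums over the discarded observations.

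**Theorem 4** *Let $0<\lambda\le1/4$. There are $2^{Kd}$ distributions that follow the softmax regression model, with $\epsilon^*\le3\lambda/2$ and $L^*\le2\lambda\log(eK/\lambda)$, for which the following holds. If a sequential subsampling procedure keeps on average at most $n$ observations under each of them, then under one of them*
$$\mathbb E\,L(\hat q)-L^*\ge\mathbb E\,\mathcal H(\hat q)\ge c\min\Big\{\lambda,\ Kd\Big(\frac\lambda n+\frac1N\Big)\Big\}.$$

Suppose that $n\ge34Kd$ and $\lambda N\ge Kd$. Then Algorithm 1, run on the first $\min\{N,\lfloor n/(9\lambda)\rfloor\}$ observations, attains this Hellinger bound on the same family up to an absolute constant.

For arbitrary distributions, let $\mathcal R(n,N,\eta)$ be the minimax value of $\mathbb E\,L(\hat q)-L^*$ for softmax regression. The supremum is over all $P$ with $L^*\le\eta$. The infimum is over the sequential subsampling procedures that keep on average at most $n$ observations under each such $P$.

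**Corollary 1** *If $Kd/N\le\eta\le1$ and $n\ge CKd\Lambda^4$, then*
$$\frac c\Lambda\,Kd\Big(\frac\eta n+\frac1N\Big)\le\mathcal R(n,N,\eta)\le C\Lambda^3\,Kd\Big(\frac\eta n+\frac1N\Big).$$

In the minimax sense, therefore, one well-chosen observation is worth about $1/\eta$ uniformly chosen ones, and no more.

One may ask whether a different summary of the data, such as a sketch or a running gradient, would do better. For a smooth model of low dimension it can. The next result shows that it cannot in general. A *one-pass algorithm with memory $S$* carries a binary string from each observation to the next, updates it by arbitrary randomized rules, and computes its forecast from the last string. The expected maximum length of the string is at most $S$ under each distribution considered.

**Theorem 5** *Let $K=1$, let $d=sJ$ for positive integers $s$ and $J$, let $0<\lambda\le1/4$, and suppose that $\varrho=\lambda N/d\ge1$. There are $(J+1)^s$ logistic regression distributions on the $d$ unit vectors, with $\epsilon^*\le\lambda$, for which the following holds. Every one-pass algorithm with*
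$$2S+1+\log_2(N+1)\le\frac{\lambda N}{6561\varrho^3}$$
*has $\mathbb E\,\mathcal H(\hat q)\ge\varrho s/(168N)$ under one of them.*

On this family, Algorithm 1 has Hellinger risk $O(s\log N/N)$ and memory $O(\lambda N\log N)$. When $\varrho$ is a large constant multiple of $\log N$, Theorem 5 shows that every algorithm with this risk needs memory $c\lambda N/\log^3N-O(\log N)$. The proof uses the information argument of Shamir (2014); see also Braverman et al (2016).

## 4 Summary and future work

For any softmax model of finite pseudo-dimension, the observations on which the current fit makes a mistake are enough to reach the worst-case full-data rate, up to logarithms. For softmax regression, the resulting trade-off between subsample size and excess loss is nearly minimax among sequential subsampling procedures.

Several questions remain. 1) The bounds in Theorem 3 hold in expectation, and their constants are large; we have not studied the algorithm numerically. 2) Theorem 2 has no extra logarithms, and we do not know which of those in Theorem 3 are necessary. 3) We do not know whether one drawn label per observation suffices under misspecification.

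## Appendix: Proofs

We write KL and TV for the Kullback–Leibler divergence and the total variation distance. We use the standard inequalities $\sum_k(\sqrt{p_k}-\sqrt{q_k})^2\le\mathrm{KL}(p\|q)\le\sum_k(p_k-q_k)^2/q_k$ and $\mathrm{TV}^2\le\mathrm{KL}/2$.

*Proof* (**Theorem 1**) We use two facts about random concave functions (Hjort and Pollard, 1993). If they converge pointwise in probability to a function with a unique maximizer, then their maximizers converge to it in probability. If they equal $\mathbf h^{\mathrm T}\mathbf U_N-\mathbf h^{\mathrm T}\mathbf V\mathbf h/2+o_P(1)$ for each $\mathbf h$, with $\mathbf V$ positive definite and $\mathbf U_N=O_P(1)$, then their maximizers equal $\mathbf V^{-1}\mathbf U_N+o_P(1)$.

By independence and a subsequence argument, we may treat $\tilde{\boldsymbol\beta}\to\boldsymbol\beta^\circ$ as deterministic. Define $\mathbf z_i\in\mathbb R^{Kd}$ by $\mathbf z_i^{\mathrm T}\boldsymbol\gamma=\mathbf x_i^{\mathrm T}(\boldsymbol\gamma_{y_i}-\boldsymbol\gamma_{\hat y_i})$. Then $\|\mathbf z_i\|^2\le2\|\mathbf x_i\|^2$, and $\mathbf z_i=\mathbf 0$ for a discarded observation. With $\sigma(t)=1/(1+e^{-t})$, the difference $\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta}$ maximizes
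$$\ell_N(\boldsymbol\gamma)=N^{-1}\sum_{i=1}^N\log\sigma(\mathbf z_i^{\mathrm T}\boldsymbol\gamma).$$

By Chebyshev's inequality and dominated convergence, $\ell_N(\boldsymbol\gamma)$ converges in probability to $\ell(\boldsymbol\gamma)=\mathbb E\log\sigma(\mathbf z^{\mathrm T}\boldsymbol\gamma)$, where $\mathbf z$ is generated with the pilot $\boldsymbol\beta^\circ$. Every value of $\hat y$ has positive probability, so $\mathbf z^{\mathrm T}\boldsymbol\gamma=0$ almost surely only if $\boldsymbol\gamma=\mathbf 0$. Hence $\ell$ is strictly concave. Its gradient is $\mathbb E\{\mathbf z\,\sigma(-\mathbf z^{\mathrm T}\boldsymbol\gamma)\}$.

Suppose that the model holds. Take any pilot, with forecast $q$, and let $\boldsymbol\gamma$ be $\boldsymbol\beta$ minus that pilot. Given $\mathbf x$, the event $(y,\hat y)=(j,k)$ contributes to this expectation the corresponding value of $\mathbf z$ times
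$$\frac{p_jq_k\,p_kq_j}{p_jq_k+p_kq_j}.$$
This factor is symmetric in $(j,k)$ and $\mathbf z$ is antisymmetric, so the expectation is zero. Taking the pilot $\boldsymbol\beta^\circ$ proves (i). In case (iii), the gradient of $\ell$ at zero is $\mathbb E\mathbf z/2$. This is half the expected full-data score at $\boldsymbol\beta^\circ$, which is zero, and (iii) follows.

In case (ii), $\boldsymbol\gamma_N=\boldsymbol\beta-\tilde{\boldsymbol\beta}\to\mathbf 0$. In the limit, $y$ and $\hat y$ are conditionally i.i.d., so $\mathbb E(\mathbf z\mathbf z^{\mathrm T})=2\boldsymbol\Omega$. The function $\sigma'$ is bounded and continuous, with $\sigma'(0)=1/4$. Taylor's theorem and dominated convergence give
$$N\{\ell_N(\boldsymbol\gamma_N+\mathbf h/\sqrt N)-\ell_N(\boldsymbol\gamma_N)\}=\mathbf h^{\mathrm T}\mathbf U_N-\mathbf h^{\mathrm T}\boldsymbol\Omega\mathbf h/4+o_P(1),$$
where $\mathbf U_N=N^{-1/2}\sum_i\mathbf z_i\sigma(-\mathbf z_i^{\mathrm T}\boldsymbol\gamma_N)$. The summands have mean zero by the previous paragraph, and their norms are at most $\sqrt2\|\mathbf x_i\|$. The Lindeberg–Feller theorem gives $\mathbf U_N\to\mathbb N(\mathbf 0,\boldsymbol\Omega/2)$. Thus $\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta)=2\boldsymbol\Omega^{-1}\mathbf U_N+o_P(1)$, which proves (ii). ∎

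*Proof* (**Theorem 2**) Fix $\mathbf x$, $g$ and a positive probability vector $q$, and put $r_k=p^g_k/q_k$. Then $R_g(j,k;q)=2r_j/(r_j+r_k)$ and $\sum_kq_kr_k=1$. Two applications of Jensen's inequality give
$$\log\sum_kq_kR_g(j,k;q)\ge\sum_kq_k\log R_g(j,k;q)\ge\log\frac{2p^g_j}{p^g_j+q_j}.\tag{7}$$

Let $\Phi_j(q)$ be $q_j$ times the left side of (4). Since $R_g(j,k;q)+R_g(k,j;q)=2$, we have $\sum_j\Phi_j(q)=1$. By (7),
$$\Phi_j(q)\ge\sum_gw(g)\frac{2p^g_jq_j}{p^g_j+q_j}\ge\min\{q_j,\min_gp^g_j\}.$$
Thus $\Phi$ maps the set of probability vectors with all entries at least $\min_{g,j}p^g_j>0$ continuously into itself. This set is nonempty, compact and convex. Brouwer's theorem gives a fixed point, which solves (4).

Let $Z_i=|\mathcal G|^{-1}\sum_g\prod_{l\le i}R_g(y_l,\hat y_l;q^{(l)})$. A discarded observation contributes the factor one, so the terms of this sum are proportional to the current weights. By (4), the conditional expectation of $Z_i$ given the past and $(\mathbf x_i,y_i)$ is $Z_{i-1}$. Therefore $\mathbb E\log Z_N\le\log\mathbb EZ_N=0$. Bounding $Z_N$ below by the term of the true model, and using (7), we obtain
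$$\sum_{i=1}^N\mathbb E\,\mathrm{KL}\Big(p(\mathbf x_i)\,\Big\|\,\frac{p(\mathbf x_i)+q^{(i)}(\mathbf x_i)}2\Big)\le\log|\mathcal G|.$$
For positive numbers $p,q$ and $m=(p+q)/2$,
$$|\sqrt p-\sqrt m|=|\sqrt p-\sqrt q|\,\frac{\sqrt p+\sqrt q}{2(\sqrt p+\sqrt m)}\ge\frac{|\sqrt p-\sqrt q|}{2+\sqrt2}.$$
Since $(2+\sqrt2)^2<12$, it follows that $\sum_i\mathbb E\,\mathcal H(q^{(i)})\le12\log|\mathcal G|$. Convexity of $\mathcal H$ gives the first bound.

For the second, let $j$ maximize $p_j(\mathbf x)$. Given $\mathbf x$, the probability of keeping the observation is
$$1-\sum_kp_kq_k\le(1-p_j)+\sum_{k\ne j}q_k\le3(1-p_j)+2\sum_k(\sqrt{p_k}-\sqrt{q_k})^2.$$
Taking expectations and summing over $i$ completes the proof. ∎

*Proof* (**Theorem 3**) We first analyze one stage, conditionally on the earlier blocks. Let $m=N_b$. Let $\mathsf P$ denote expectation over $(\mathbf x,y,\hat y,\hat y')$, and let $\mathsf P_m$ denote the average over all $m$ such quadruples in the block, kept or not. For $g\in\mathcal G$, put $t=u^g_{\hat y}-u^g_y$ and $t'=u^g_{\hat y'}-u^g_y$, and define
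$$\psi_g=\psi(t,t'),\qquad F_g=\frac{\chi(t)+\chi(t')}2+\frac{\chi(t-t')^2}{20},\qquad W_g=\frac{\chi(t)^2+\chi(t')^2}2.$$
A discarded observation has $\psi_g=0$ for every $g$. Hence (5) equals $m\mathsf P_m\psi_g$.

*Step 1: every $g$ with finite loss satisfies*
$$\mathsf P\psi_g\le\alpha\{L(p^g)-L(q)+1/N\}.\tag{8}$$
Fix $(\mathbf x,y)$, and write $p=p^g$ and $\tilde p_k=\max(p_k,\tau)$. If $\hat y=k$, then
$$\bar t\le\alpha\log\frac{\tilde p_kq_y}{q_kp_y}.$$
Indeed, the right side is at least $t$, and it is also at least $\alpha\log\tau^2=-1/2$. Average over the two draws and apply Jensen's inequality, first to the logarithm and then to the power $\alpha\le1$. The conditional mean of $\psi_g$ is at most
$$\log\sum_kq_k\Big(\frac{\tilde p_k}{q_k}\Big)^\alpha+\alpha\log\frac{q_y}{p_y}\le\alpha\log\sum_k\tilde p_k+\alpha\log\frac{q_y}{p_y}.$$
Since $\sum_k\tilde p_k\le1+1/N$, this proves (8).

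*Step 2: $F_g\le\psi_g$ everywhere.* By symmetry, assume that $t\ge t'$. The numbers $\rho=\bar t-\chi(t)$ and $\rho'=\bar t'-\chi(t')$ are nonnegative, and $0\le\chi(\bar t'-t')\le2\rho'$. From $t-t'\le(\bar t-\bar t')+(\bar t'-t')$ we get
$$\chi(t-t')^2\le2\chi(\bar t-\bar t')^2+4\rho'.$$
Also $\log\cosh(z/2)\ge\chi(z)^2/10$ for all real $z$. Therefore
$$\psi(t,t')-\frac{\chi(t)+\chi(t')}2=\frac{\rho+\rho'}2+\log\cosh\frac{\bar t-\bar t'}2\ge\frac{\chi(t-t')^2}{20}.$$

*Step 3: whichever $\hat g$ is chosen, the forecast $q'$ in (6) satisfies*
$$L(q')-L(q)\le a\,\mathsf P(F_{\hat g}-aW_{\hat g}).\tag{9}$$
Fix $(\mathbf x,y)$, write $u=u^{\hat g}$, and let $Q=\sum_{j,k}q_jq_k\chi(u_j-u_k)^2$. Jensen's inequality gives $V\le Q\le1$. Let $\mathbb E'$ denote expectation over the two draws. Then
$$\mathbb E'F_{\hat g}=-v_y+\frac Q{20},\qquad\mathbb E'W_{\hat g}=v_y^2+\tfrac12\mathbb E'\{\chi(t)-\chi(t')\}^2\le v_y^2+2Q,$$
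where we used $|\chi(t)-\chi(t')|\le2|\chi(t-t')|$.

Put $\xi=av_y+4a^2(v_y^2-V)$. Then $|\xi|\le1/2$ and
$$\xi^2\le2a^2v_y^2+32a^4(v_y^2+V)\le3a^2v_y^2+a^2V.$$
Using $-\log(1+\xi)\le-\xi+\xi^2$ and $a/20=7a^2$, we obtain
$$-\log\frac{q'_y}{q_y}\le-av_y-a^2v_y^2+5a^2Q=a\Big(-v_y+\frac Q{20}\Big)-a^2(v_y^2+2Q).$$
Averaging over $(\mathbf x,y)$ proves (9).

*Step 4: the variable $\Xi=\sup_g\{(\mathsf P-\mathsf P_m)F_g-a\mathsf PW_g\}$ satisfies*
$$\mathbb E\,\Xi\le CD\Lambda/m.\tag{10}$$
Let $h_g=F_g-aW_g/2$. Since $\chi(t-t')^2\le4W_g$ and $W_g\le1$, we have $h_g^2\le4W_g$. The expression inside the supremum equals
$$(\mathsf P-\mathsf P_m)h_g-\tfrac a2(\mathsf P+\mathsf P_m)W_g.$$
Replace $\mathsf P$ by the average over an independent second sample, using Jensen's inequality. Then exchange the members of each pair at random, which leaves the second term unchanged. With independent uniform signs $\varsigma_i$, this gives
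$$\mathbb E\,\Xi\le\frac2m\,\mathbb E\sup_g\sum_{i=1}^m\Big(\varsigma_ih_{g,i}-\frac a2W_{g,i}\Big).\tag{11}$$

Condition on the sample. Classify the functions $g$ according to whether each of $t_i$, $t_i'$ and $t_i-t_i'$ exceeds each of the levels $l/m$, $l=-m,\dots,m-1$. Each of these $6m^2$ events has the form $g_j(\mathbf x_i)-g_k(\mathbf x_i)>r$. By Sauer's lemma, a family of sets with VC dimension at most $D$ has at most $(H+1)^D$ traces on $H$ points. So there are at most $(6m^2+1)^D$ classes.

Within one class, each of $\chi(t_i)$, $\chi(t_i')$ and $\chi(t_i-t_i')$ varies by at most $1/m$. The sum in (11) therefore varies by at most an absolute constant. For a fixed representative $g$,
$$\mathbb E_\varsigma\exp\Big\{\frac a4\sum_i\Big(\varsigma_ih_{g,i}-\frac a2W_{g,i}\Big)\Big\}\le\exp\sum_i\Big(\frac{a^2h_{g,i}^2}{32}-\frac{a^2W_{g,i}}8\Big)\le1.$$
Hence the expected maximum over the representatives is at most $(4D/a)\log(6m^2+1)$. Since $m\le N$, (10) follows.

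*Step 5: the recursion.* We may assume that $L^*<\infty$. Fix any $g$ with finite loss. By (9), Step 2 and the choice of $\hat g$,
$$L(q')-L(q)\le a(\mathsf P_mF_{\hat g}+\Xi)\le a(\mathsf P_m\psi_g+1/m+\Xi).$$
Moreover, $L(q^{(b)})\le L(q')+2/N$. Let $\delta_b=\mathbb E\,L(q^{(b)})-L(p^g)$. Taking expectations and using (8) and (10), we obtain
$$\delta_b\le(1-\kappa)\delta_{b-1}+C_1D\Lambda/N_b$$
for an absolute constant $C_1\ge2$.

Put $A=3C_1D\Lambda/\kappa$. We claim that $\delta_b\le A/N_b$ for $0\le b\le T$. This holds for $b=0$, because $\delta_0\le\Lambda$ and $N_0\le5/\kappa$. If it holds for $b-1$, then $N_b\le(1+\kappa/2)N_{b-1}$ gives
$$N_b\delta_b\le(1-\kappa/2)A+C_1D\Lambda\le A.$$

Since $N_{b-1}\ge4/\kappa$, we also have $N_b\ge(1+\kappa/4)N_{b-1}$. Consequently $T\le8\Lambda/\kappa$, and
$$N<\sum_{b=1}^{T+1}N_b\le(1+4/\kappa)N_{T+1}\le10N_T/\kappa.$$
As $1/\kappa=560\Lambda$, this yields $\delta_T\le10A/(\kappa N)\le CD\Lambda^3/N$.

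Finally, an observation is kept with probability $1-q_y^2\le-2\log q_y$. The expected number kept is therefore at most
$$\sum_{b=1}^T2N_b\Big\{L(p^g)+\frac A{N_{b-1}}\Big\}\le2NL(p^g)+4AT\le2NL(p^g)+CD\Lambda^4.$$
Taking the infimum over $g$ proves both bounds. ∎

The remaining proofs use a two-point inequality. If a statistic $Y$ has distribution $\mathbb Q_0$ or $\mathbb Q_1$, then for any real $\theta_0$ and $\theta_1$,
$$\mathbb E_0(Y-\theta_0)^2+\mathbb E_1(Y-\theta_1)^2\ge\tfrac12(\theta_0-\theta_1)^2\{1-\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\}.\tag{12}$$
It follows by integrating the two squares against the minimum of the two measures.

*Proof* (**Theorem 4**) We use Assouad's method. Let $\mathbf x$ be uniform on the $d$ unit vectors, indexed by $j$. For $\omega\in\{-1,1\}^{d\times K}$ and $0<\zeta\le1/2$, define
$$P_\omega(j,k)=\frac{\lambda(1+\zeta\omega_{jk})}{Kd}\quad(k\ge1),\qquad P_\omega(j,0)=\frac1d-\sum_{k\ge1}P_\omega(j,k).$$
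Then $P_\omega(j,k)\ge\lambda/(2Kd)$ for $k\ge1$, and $P_\omega(j,0)\ge1/(2d)$. All conditional probabilities are positive, so each $P_\omega$ follows a softmax regression model.

Given $\mathbf x$, the categories $k\ge1$ have total probability $\mu\le3\lambda/2$. The conditional entropy is at most $\mu\log(eK/\mu)$, which is increasing in $\mu$. This gives the stated bounds on $\epsilon^*$ and $L^*$.

Let $P'$ be obtained from $P_\omega$ by changing the sign of $\omega_{jk}$. The two distributions differ only at $(j,k)$ and $(j,0)$, by $\Delta=2\lambda\zeta/(Kd)$, and $P'\ge P_\omega/3$ everywhere.

Consider one step, given the past and the independent randomness. Its outcome is either the kept observation or the symbol $\emptyset$. Let $\pi$ be the acceptance function, and let $r=\sum\pi P_\omega$ be the probability of keeping. The KL divergence between the two outcome distributions is at most
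$$\Delta^2\Big\{\frac{\pi(j,k)}{P'(j,k)}+\frac{\pi(j,0)}{P'(j,0)}\Big\}+\frac{\Delta^2\{\pi(j,k)-\pi(j,0)\}^2}{P'(\emptyset)}.\tag{13}$$
Summed over all $Kd$ sign changes, the first term is at most
$$\frac{8\zeta^2\lambda}{Kd}\sum_{j}\sum_{k\ge1}\pi(j,k)+\frac{8\zeta^2\lambda^2}{Kd}\sum_j\pi(j,0)\le\min(16\zeta^2r,\ 10\zeta^2\lambda).$$

When $\pi\equiv1$, the second term of (13) is absent. By data processing, the sum of the $Kd$ divergences is therefore at most $10\zeta^2\lambda$ for every $\pi$.

If $r\le1/2$, then $P'(\emptyset)\ge1/6$, so the second term of (13) is at most six times the first. The sum is then at most $112\zeta^2r$. If $r>1/2$, the same bound follows from $10\zeta^2\lambda\le112\zeta^2r$.

By the chain rule, the $Kd$ divergences between the distributions of the whole record sum to at most $\zeta^2G$, where $G=\min(112n,10\lambda N)$. Choose $\zeta^2=\min\{1/4,Kd/(8G)\}$. The average divergence is then at most $1/8$, and the average total variation distance is at most $1/4$.

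Apply (12) to $Y=\sqrt{\hat q_k(j)}$. Its two targets have squared distance at least $\lambda\zeta^2/K$. Averaging over $\omega$ and summing over $(j,k)$ shows that the average Hellinger risk is at least
$$Kd\cdot\frac1d\cdot\frac{\lambda\zeta^2}{4K}\cdot\frac34=\frac{3\lambda\zeta^2}{16}.$$
This is the claimed bound. ∎

*Proof* (**Corollary 1**) For the upper bound, run Algorithm 2 on the first $\min\{N,\lfloor n/(4\eta)\rfloor\}$ observations. By Theorem 3 and the condition on $n$, it keeps on average at most $n$ of them and has the stated excess loss.

For the lower bound, take $\lambda=\eta/(16\Lambda)$ in Theorem 4. Since $K/\eta\le N$, we have $\log(eK/\lambda)\le8\Lambda$, and so $L^*\le\eta$. It remains to note that $Kd(\eta/n+1/N)\le2\eta$. ∎

*Proof* (**Theorem 5**) Divide the $d$ covariate values into $s$ groups of size $J$. A configuration $\omega$ marks at most one value in each group. Under the prior, the groups are independent. Each has no mark with probability $1/2$, and otherwise has one uniformly placed mark.

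Generate observations by independent Poisson processes on $[0,\infty)$. The pair $(j,0)$ arrives at rate $1/\lambda$. The pair $(j,1)$ arrives at rate $1/4$ if $j$ is marked, and at rate one otherwise. In order of arrival, the observations are i.i.d. from a distribution $P_\omega$.

Under $P_\omega$, each $j$ has probability at least $1/(2d)$. The conditional probability of $y=1$ is $\lambda/(4+\lambda)$ or $\lambda/(1+\lambda)$. Thus $\epsilon^*\le\lambda$, and the square roots of these two probabilities have squared distance at least $\lambda/7$.

Run the algorithm on the first $N$ arrivals. Let $U_l$ consist of its memory at time $l$ and the number of observations it has read. A binary string of length $r$ has a prefix code of length $2r+1$. The entropy of $U_l$ is therefore at most $S'=2S+1+\log_2(N+1)$.

Let $B=\lceil8\varrho\rceil\le9\varrho$. The number of arrivals by time $B$ is Poisson with mean at least $8N$. By Chebyshev's inequality, the algorithm has finished by then with probability at least $5/6$.

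Let $X_{lj}$ denote the arrivals with covariate $j$ during $(l-1,l]$. Let $I_\omega(l,j)$ be the conditional mutual information of $U_l$ and $X_{lj}$ given $U_{l-1}$, under $\omega$. The $X_{lj}$, $j=1,\dots,d$, are independent of each other and of $U_{l-1}$, so
$$\sum_{j=1}^dI_\omega(l,j)\le S'.\tag{14}$$

Suppose that $\omega$ has no mark in the group of $j$, and let $\omega^j$ add a mark at $j$. The density of $X_{lj}$ under $\omega^j$, relative to $\omega$, is at most $e^{3/4}<e$. The conditional distribution of $U_l$ given $(U_{l-1},X_{lj})$ is the same under both configurations. By convexity of TV and Pinsker's inequality,
$$\begin{aligned}\mathbb E_\omega\mathrm{TV}\{\mathbb P_{\omega^j}(U_l\mid U_{l-1}),\mathbb P_\omega(U_l\mid U_{l-1})\}&\le e\,\mathbb E_\omega\mathrm{TV}\{\mathbb P_\omega(U_l\mid U_{l-1},X_{lj}),\mathbb P_\omega(U_l\mid U_{l-1})\}\\&\le e\sqrt{I_\omega(l,j)/2}.\end{aligned}$$
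Changing the transition kernels one at a time shows that the two distributions of $U_B$ are within total variation distance $e\sum_{l\le B}\sqrt{I_\omega(l,j)/2}$.

Average over a uniform $j$, and over $\omega$ from the prior conditioned on having no mark in the group of $j$. This conditioning multiplies probabilities by at most two. By (14) and Jensen's inequality, the average distance is at most $eB\sqrt{S'/d}$. The hypothesis gives $S'\le d/(81B^2)$, so this is less than $1/3$. Allowing for unfinished runs, the average distance between the distributions of the output is at most $2/3$.

The prior gives probability $1/(2J)$ to a mark at $j$, and at least this much to no mark in its group. Applying (12) for each $j$ shows that the Bayes risk is at least
$$d\cdot\frac1{2d}\cdot\frac1{2J}\cdot\frac\lambda{14}\cdot\frac13=\frac{\lambda}{168J}=\frac{\varrho s}{168N}.\qquad∎$$
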